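# What a Clock Adds to Partial State Feedback: An Exact Criterion for a Class of Relative-Degree-One Systems, with Application to Power Converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which state feedbacks can be replaced by a controller that reads one output and a clock, has *no internal state*, and respects given input bounds. We consider single-input systems of any dimension, possibly nonlinear in the input, whose output derivative increases with the input and along some unmeasured direction. For these systems we give a *necessary and sufficient* condition for the trajectories of a state feedback to be reproducible with arbitrary accuracy on bounded time intervals: the scalar comparison principle is the only obstruction. In dimension two, under a strictness condition at the equilibrium, the replacement also preserves exponential stability on any compact subset of the domain of attraction. We apply this to the averaged Boost and Buck-Boost converters with a known static load and noise-free voltage measurement. Under a sign condition on the load, a memoryless periodic voltage feedback stabilizes any compact set of states that *any* control can recover. This covers pure constant power loads (above an explicit voltage for the Buck-Boost), which no time-invariant Lipschitz voltage feedback stabilizes even locally.

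## I. Introduction and Background on Memoryless Output Feedback

Static output feedback is the simplest form of control, and its scope is still poorly understood. Building on [2], [3], Cisneros, Fang, He and Ortega [1] use Poincaré's Lemma to design passivity-based laws $u=\hat u(y)$ for two-dimensional systems with one measured coordinate. They obtain voltage regulators for DC-to-DC converters that need no inductor current sensor. Their converter results assume that the load current increases with the voltage at the setpoint, as do the later designs in [4]. This excludes a pure constant power load (CPL), for which the usual remedy is to measure the current [5] or to add an observer.

A switched converter, however, already contains a clock. It is therefore natural to ask:

> Which state feedbacks can be replaced by a law $u=\kappa(t,y)$, with no observer, filter or stored sample?

For linear plants, stabilization by time-varying output gains is Brockett's problem [6]. Its second-order case was settled by Leonov [7] and by Moreau and Aeyels [8]. For a nonlinear plant with bounded input, these results give local conclusions only. The general nonlinear schemes of [9], [10] are periodic but have a controller state. Lie-bracket approximations [11], [12] can be memoryless, and they produce particular averaged vector fields by means of persistent oscillations. We know of no published characterization of the closed loops that can be obtained.

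The contributions are the following, under the assumptions stated in Sections II and III.

- **G1** We characterize the state feedbacks that periodic memoryless output feedback can reproduce. The control signal itself is reproduced in $L^1$.
- **G2** For two-dimensional systems we obtain exact exponential stabilization on compact subsets of the domain of attraction, for every initial phase of the clock.
- **G3** For the Boost and Buck-Boost converters we show that removing both the current sensor and the controller state need not cost any compact subset of the largest possible domain of attraction.
- **G4** We identify loads for which the clock is indispensable, and loads for which it cannot help.

Section II contains the general results. Section III introduces the converters, Section IV treats their control, and Section V concludes. The longer proofs are in the appendices.

**Notation.** Plants are smooth and feedbacks are locally Lipschitz. We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. A subscript $\star$ denotes evaluation at the desired equilibrium. The constant $C$ may change from line to line.

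## II. Reproduction of State Feedback by Clocked Output Feedback

Consider
$$\dot x=f(x,u),\qquad y=x_n, \tag{1}$$
where $x$ lies in an open set $X\subset\mathbb R^n$ and $u$ in a compact interval $U$. Write $F_x(u):=f_n(x,u)$ for the output derivative.

**Assumption 1.** $\partial_u f_n>0$ on $X\times U$.

**Assumption 2.** For each $x\in X$ there is $d\in\mathbb R^n$, with $d_n=0$, such that $d^\top\nabla_x f_n(x,u)>0$ for all $u\in U$.

A *clocked feedback* is a locally Lipschitz map $\kappa:\mathbb R^2\to U$, periodic in its first argument, applied as $u=\kappa(t,y)$.

**Definition 1.** A state feedback $k:X\to U$ is *reproducible* if for every compact $K\subset X$ and all $T,\varepsilon>0$ there is a clocked feedback with the following property. Let $\bar x$ be any solution of $\dot x=f(x,k(x))$ that stays in $K$ on an interval $[t_0,t_1]$ of length at most $T$. Then the solution under $\kappa$ with $x(t_0)=\bar x(t_0)$ exists on $[t_0,t_1]$ and satisfies $|x-\bar x|\le\varepsilon$ there.

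**Proposition 1.** *Let Assumptions 1 and 2 hold, and put $\phi(x):=F_x(k(x))$. Then $k$ is reproducible if and only if, for all $x,x'\in X$,*
$$x_n=x_n'\ \text{ and }\ F_x\le F_{x'}\text{ on }U\quad\Longrightarrow\quad \phi(x)\le\phi(x'). \tag{M}$$
*Sufficiency does not need Assumption 2. Moreover, $\kappa$ can be chosen with arbitrarily small period and with $\int_{t_0}^{t_1}|\kappa(t,y(t))-k(\bar x(t))|\,dt\le\varepsilon$.*

The key step concerns a scalar equation with a constant hidden parameter $z$, of which the controller knows only $\pi(z)$.

**Lemma 1.** *Let $Z$ be a compact metric space, and let $\pi,\varphi:Z\to\mathbb R$ and $G:Z\times[0,1]\to\mathbb R$ be continuous. Suppose that the functions $G_z=G(z,\cdot)$ are nondecreasing and uniformly Lipschitz, that $G_z(0)\le\varphi(z)\le G_z(1)$, and that*
$$\pi(z)=\pi(z'),\ \ G_z\le G_{z'}\quad\Longrightarrow\quad\varphi(z)\le\varphi(z'). \tag{2}$$
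*For each $\eta>0$ there are $\nu>0$ and a Lipschitz map $\Psi:\mathbb R^3\to[0,1]$, with integer period in its first argument, such that the following holds. If $z\in Z$, $I$ is an interval of length one, and $\zeta\in C^1(I)$ satisfies*
$$\big|\zeta'(s)-G_z\big(\Psi(s,\zeta(s),\pi(z))\big)\big|\le\nu\quad\text{on }I, \tag{3}$$
*then $\int_I|\zeta'-\varphi(z)|\,ds\le\eta$.*

The proof is in Appendix A. The map $\Psi$ vanishes except on thin *rails* that cross the $(s,\zeta)$-plane at different speeds. A rail carries along any solution that can keep up with it. Brief changes of its speed and height shake off the solutions for which it is too fast. Thus the fine position of the output records the information that an observer would otherwise store.

*Proof of Proposition 1.* *Necessity.* Suppose that $x,x'$ violate (M). Move $x'$ slightly in the direction given by Assumption 2. Then $x_n=x_n'$, $F_x<F_{x'}$ on $U$, and $\phi(x)>\phi(x')$. Both strict inequalities persist when the two points range over small closed balls. For some $T>0$, no input takes either solution out of its ball during $[0,T]$.

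Under $k$, the two outputs therefore satisfy $y(T)>y'(T)$. Under any $\kappa$, equal outputs produce equal inputs, so $y=y'$ implies $\dot y<\dot y'$. Hence $y(T)\le y'(T)$, and $k$ is not reproducible.

*Sufficiency.* Rescale $U$ to $[0,1]$, and let $Z\subset X$ be a compact neighborhood of $K$. Apply Lemma 1 with $\pi(x)=x_n$, $G_x=F_x$ and $\varphi=\phi$. Set
$$\kappa(t,y)=\Psi(t/\tau,\;y/\tau,\;y).$$
If a solution stays in $Z$ on $[t',t'+\tau]$, then $x(t)=x(t')+O(\tau)$ there. For small $\tau$, the function $\zeta(s)=y(\tau s)/\tau$ thus satisfies (3) with $z=x(t')$, and
$$\int_{t'}^{t'+\tau}|\dot y-\phi(x(t))|\,dt\le2\eta\tau .$$
Assumption 1 gives $|\kappa-k(x)|\le C|\dot y-\phi(x)|$. Summing over consecutive intervals yields $\int|\kappa-k(x)|\,dt\le C(\eta T+\tau)$ as long as $x$ stays in $Z$, with $C$ independent of $\eta$ and $\tau$.

By Gronwall's inequality, $|x-\bar x|\le Ce^{CT}(\eta T+\tau)$. Taking $\eta$ and then $\tau$ small keeps $x$ in $Z$ and gives all the claims. ∎

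**Remark 1.** If $f_n$ is affine in $u$, condition (M) says that, for each $y$, the closed-loop output derivative is a nondecreasing function of its two extreme values. A time-invariant output feedback produces only their weighted arithmetic means. With a clock, every monotone mean is available.

Approximation alone gives only practical stability. The next result gives exact stability for two-dimensional systems, the setting of [1].

**Proposition 2.** *Let $n=2$, let $X$ be a product of open intervals, and let $k:X\to U$ be a state feedback. Suppose that:*

- **C1.** *$\partial_u f_2>0$ and $\partial_{x_1}f_2>0$ on $X\times U$.*
- **C2.** *$k$ is $C^1$ near $x_\star$, the value $u_\star=k(x_\star)$ is interior to $U$, and $x_\star$ is an equilibrium of $f(x,k(x))$ whose eigenvalues have real parts less than $-\lambda<0$.*
- **C3.** *$\phi(x)=f_2(x,k(x))$ is nondecreasing in $x_1$, and $(\partial_{x_1}\phi)_\star>0$.*

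*Then for each compact subset $K$ of the domain of attraction under $k$ there is a clocked feedback, with $\kappa(t,y_\star)\equiv u_\star$, such that*
$$|x(t)-x_\star|\le Ce^{-\lambda(t-t_0)}|x(t_0)-x_\star| \tag{4}$$
*for all $t_0\in\mathbb R$, all $x(t_0)\in K$ and all $t\ge t_0$.*

*Proof.* See Appendix B. ∎

## III. The DC-to-DC Power Converters

### A. Normalized models

In the normalization of [1], the averaged Boost and Buck-Boost converters are
$$\dot x_1=1-g(y)u,\qquad \dot y=x_1u-h(y),\qquad u\in[0,1]. \tag{5}$$
Here $x_1$ is the inductor current, $y=x_2$ is the output voltage, and $X=(0,\infty)^2$. The Boost has $g(y)=y$ and the Buck-Boost has $g(y)=y+1$. The load current $h$ is known, smooth and positive. The Buck converter is $\dot x_1=u-y$, $\dot y=x_1-h(y)$.

### B. Equilibria and recoverable states

For (5), define
$$p:=gh,\qquad \mu:=1+hp'.$$
Fix a setpoint $y_\star$ with $g_\star>1$. Then $x_\star=(p_\star,y_\star)$ and $u_\star=1/g_\star\in(0,1)$.

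The *recoverable set* $\mathcal R$ consists of the states from which some measurable input keeps the solution in $X$ and drives it to $x_\star$. It contains the domain of attraction of every controller, whatever that controller measures or stores.

We use the functions
$$\xi=x_1-p(y),\qquad H=\tfrac12\big(x_1^2+g(y)^2\big),\qquad W=x_1+\int_1^y\frac{ds}{h(s)} .$$
The energy $H$ is the familiar flat output of these converters [13]. Differentiation gives
$$\dot H=\xi,\qquad \dot W=\frac{u\xi}{h},\qquad \dot\xi=(1-gu)\mu-up'\xi . \tag{6}$$
Let $H_e(y)$ and $W_e(y)$ be the values of $H$ and $W$ on the curve $\xi=0$. Then
$$H_e'=g\mu,\qquad W_e'=\mu/h. \tag{7}$$
Thus $\mu>0$ means that the equilibrium energy increases with the voltage.

**Assumption 3.** There is $y_c\in[0,y_\star)$ such that $\mu<0$ on $(0,y_c)$ and $\mu>0$ on $(y_c,\infty)$. For the Boost converter, $y_c=0$.

**Remark 2.** Let $h=\mathsf Ry+\mathsf I+\mathsf P/y$, with nonnegative coefficients that are not all zero. For the Boost, $p'\ge0$, so Assumption 3 always holds. For the Buck-Boost, $p$ is positive and convex, so $H_e$ is strictly convex and Assumption 3 is equivalent to $\mu_\star>0$. For a pure CPL this reads $y_\star>\mathsf P^{2/3}$.

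## IV. Control Design for the Power Converters

### A. What a clock achieves

If $U=[\varepsilon,1]$ with $0<\varepsilon<1$, then (5) satisfies Assumptions 1 and 2. By Proposition 1, *a state feedback is reproducible exactly when the averaged diode current $x_1k(x)$ is nondecreasing in the inductor current*. This class of feedbacks is large enough to recover every recoverable state.

**Proposition 3.** *Consider (5) with $g_\star>1$.*

- **S1.** *If $\mu_\star>0$, a clocked voltage feedback with values in $(0,1]$ makes $x_\star$ locally exponentially stable.*
- **S2.** *If Assumption 3 holds and $K\subset\mathcal R$ is compact, the feedback can be chosen so that every solution starting in $K$, at any time, stays in $X$ and satisfies (4) for some $C,\lambda>0$.*

*Proof.* Let $\sigma(y)=p(\max\{y,y_c\})$, taking $y_c=0$ for S1. Define
$$k_\varepsilon(x)=\operatorname{sat}_{[\varepsilon,1]}\Big(u_\star+\frac{x_1-\sigma(y)}{\varepsilon}\Big). \tag{8}$$
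Conditions C1 and C3 hold with $U=[\varepsilon,1]$.

On $\xi=0$, the Jacobian determinant of $(H,\xi)$ is $-g\mu$, so $(H,\xi)$ are coordinates near $x_\star$. By (6) and (7), the linearized closed loop in these coordinates has matrix
$$\begin{bmatrix}0&1\\-g_\star^{-2}&-g_\star\mu_\star/\varepsilon+O(1)\end{bmatrix}.$$
It is Hurwitz for small $\varepsilon$, so C2 holds and Proposition 2 gives S1.

Appendix C shows that, under Assumption 3, $K$ lies in the domain of attraction under $k_\varepsilon$ for small $\varepsilon$. Proposition 2 then gives S2. ∎

**Remark 3.** The local statement S1 can also be deduced from the linear theory of [7], [8]. Statement S2 needs the nonlinear construction. For the Buck-Boost parameters of [1, Table I], the condition $h'_\star>0$ of that paper requires a setpoint above about $8.5$ V. Statement S2 applies above about $0.57$ V.

### B. Obstructions

**Proposition 4.**

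1. *For (5), if $p$ is nonincreasing near $y_\star$, no locally Lipschitz law $u=\hat u(y)$ makes $x_\star$ asymptotically stable. This includes every pure CPL.*
2. *For (5) with $\mu_\star<0$, and for the Buck with $h'_\star<0$, there is a neighborhood of $x_\star$ that almost every solution leaves under any locally Lipschitz law $u=\kappa(t,y)$, periodic or not.*

*Proof.* 1) Put $\beta=g-1/\hat u$. Near $x_\star$ the closed loop is
$$\dot x_1=-\hat u\beta,\qquad \dot y=\hat u\,(x_1-p+h\beta).$$
An asymptotically stable planar equilibrium is isolated and has index one. Here this forces $(y-y_\star)\beta(y)>0$ for nearby $y\neq y_\star$. Hence $V=\frac12(x_1-p_\star)^2+\int_{y_\star}^y\beta$ is positive definite. But $\dot V=\hat u\beta\,(p_\star-p+h\beta)\ge0$, a contradiction.

2) In the coordinates $(H,y)$, system (5) reads
$$\dot H=\psi(H,y):=\sqrt{2H-g^2}-p,\qquad \dot y=\kappa(t,y)\sqrt{2H-g^2}-h .$$
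At $x_\star$ we have $\partial_H\psi=1/p_\star>0$ and $\partial_y\psi=-\mu_\star/h_\star>0$. On a small box, independent of $\kappa$, the system is therefore cooperative and preserves the componentwise order (Kamke's theorem [14, Ch. 3]).

Take two solutions that start with the same $y$ and with $H<H'$. While both stay in the box, $\frac{d}{dt}(H'-H)\ge c(H'-H)$ for some $c>0$. So on each segment $y=\text{const}$, at most one initial state stays in the box forever.

For the Buck, the closed-loop divergence is $-h'(y)$ for every $\kappa$. Near $x_\star$ areas thus grow exponentially, and the initial states that stay there form a null set. ∎

**Remark 4.** The last argument shows that reversing the sign of the gain, as suggested in [1, Remark 6], cannot stabilize the Buck converter when $h'_\star<0$.

## V. Concluding Remarks and Future Work

Under Assumptions 1 and 2, clocked output feedback reproduces exactly those state feedbacks that respect the comparison principle. For the Boost and Buck-Boost converters under Assumption 3, this suffices to stabilize every compact set of recoverable states.

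These results establish what is possible with a given information structure. The constructed feedbacks have fine structure and large Lipschitz constants, and they use the averaged model, a known load and an exact measurement. We claim no useful noise margin and report no simulations or experiments. The main open question is how much of the construction survives a prescribed sensor resolution and switching frequency. The borderline case $\mu_\star=0$ is also not treated.

## References

[1] R. Cisneros, L. Fang, W. He and R. Ortega, "A new partial state-feedback IDA-PBC for two-dimensional nonlinear systems: Application to power converters with experimental results," arXiv:2510.01425, 2025.

[2] H. Rodríguez, R. Ortega, G. Escobar and N. Barabanov, "A robustly stable output feedback saturated controller for the boost DC-to-DC converter," *Systems & Control Letters*, vol. 40, 2000.

[3] R. Ortega and E. García-Canseco, "Interconnection and damping assignment passivity-based control: A survey," *European Journal of Control*, vol. 10, 2004.

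[4] W. He, X. Liu and S. Zhang, "Practical consideration of power shaping control for DC-DC converters with a class of nonlinear load," arXiv:2612.17872, 2026.

[5] W. He, R. Ortega, J. E. Machado and S. Li, "An adaptive passivity-based controller of a buck-boost converter with a constant power load," arXiv:1712.07792, 2017.

[6] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*, Springer, 1999, pp. 75–78.

[7] G. A. Leonov, "Brockett's problem in the theory of stability of linear differential equations," *St. Petersburg Mathematical Journal*, vol. 13, 2002.

[8] L. Moreau and D. Aeyels, "Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree," *Systems & Control Letters*, vol. 51, pp. 395–406, 2004.

[9] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law," *Mathematics of Control, Signals, and Systems*, vol. 7, 1994.

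[10] V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli and U. Serres, "Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback," arXiv:2401.07587, 2024.

[11] A. Scheinker and M. Krstić, "Extremum seeking with bounded update rates," *Systems & Control Letters*, vol. 63, 2014.

[12] R. Suttner, "Stabilization of control-affine systems by local approximations of trajectories," arXiv:1805.05991, 2018.

[13] H. Sira-Ramírez and R. Silva-Ortigoza, *Control Design Techniques in Power Electronics Devices*, Springer, 2006.

[14] H. L. Smith, *Monotone Dynamical Systems*, American Mathematical Society, 1995.

## Appendix A. Proof of Lemma 1

**Finite data.** Put $\delta=\eta/14$. By (2) and compactness there is $r\in(0,\delta)$ such that
$$|\pi(z)-\pi(z')|\le2r,\ \ G_{z'}\ge G_z-4r\quad\Longrightarrow\quad\varphi(z')>\varphi(z)-\delta. \tag{9}$$
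Choose:

- values $v_1,\dots,v_J\in[0,1]$ such that each $v$ has an index $l$ with $|G_z(v)-G_z(v_l)|\le r/2$ for all $z$;
- points $z_1,\dots,z_N\in Z$ such that each $z$ has an index $j$ for which $|\pi(z)-\pi(z_j)|$, $|\varphi(z)-\varphi(z_j)|$ and $\|G_z-G_{z_j}\|_\infty$ are all at most $r$;
- distinct numbers $c_j\in\delta\mathbb Q$ with $\varphi(z_j)-3\delta\le c_j\le\varphi(z_j)-2\delta$.

Set $d_{jl}=G_{z_j}(v_l)-2r$ and $b_j(y)=\min\{1,(2-|y-\pi(z_j)|/r)^+\}$.

**Construction.** Let $M$ be a large integer. All $O(\cdot)$ bounds below are uniform in $M$, $z$, $I$ and the solution.

Divide time into *slots* $[i/M,(i+1)/M]$, and give slot $i$ the label $l\equiv i \pmod J$. The initial part of a slot, of length $M^{-2}$, is its *probe*. The rest is its *ride*.

Let $\gamma_j(s)$ be the continuous function that equals $c_js$ at the slot endpoints, has slope $d_{jl}$ on probes with label $l$, and is affine on rides. Then $\gamma_j-c_js=O(M^{-2})$, and $\gamma_j'=c_j+O(M^{-1})$ on rides.

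Let $a(s)$ be the continuous function that equals $1$ on rides, equals $v_l$ on the middle third of each probe with label $l$, and is affine on the other two thirds. Define
$$\Psi(s,\zeta,y)=a(s)\max_j\Big\{b_j(y)\big[1-M^3\operatorname{dist}\big(\zeta-\gamma_j(s),\delta\mathbb Z\big)\big]^+\Big\}.$$
This map is Lipschitz. Any positive multiple $q$ of $J$ with all $qc_j\in\delta\mathbb Z$ is a period.

A *rail of type $j$* is a set $|\zeta-\gamma_j(s)-m\delta|\le M^{-3}$, with $m\in\mathbb Z$. Fix $z$, and write $G=G_z$ and $\varphi=\varphi(z)$. Discard the types with $b_j(\pi(z))=0$, which have no effect. We first consider an exact solution of $\zeta'=G(\Psi(s,\zeta,\pi(z)))$. Off the rails, $\zeta'=G(0)\le\varphi$.

**Lower bound.** Take the index $j$ associated with $z$ above, so that $b_j(\pi(z))=1$. On the center line of a rail of this type, $\Psi\ge a(s)$. There we have $\zeta'\ge G(v_l)>d_{jl}$ during probes. During rides we have $\zeta'=G(1)\ge\varphi>c_j+\delta>\gamma_j'$.

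Hence the solution cannot cross these center lines downward. They are spaced $\delta$ apart, so for large $M$
$$\int_I\zeta'\,ds\ge c_j-\delta-O(M^{-2})\ge\varphi-5\delta. \tag{10}$$

**Crowded slots.** Let $\bar c$ bound $|G|$ and all $|\gamma_j'|$, independently of $M$ and $z$. Call a slot *crowded* if two center lines come within $(2\bar c+3)/M$ of each other during it. For large $M$ this requires types $j\ne j'$ with $\operatorname{dist}((c_j-c_{j'})s,\delta\mathbb Z)=O(1/M)$.

Since $c_j\neq c_{j'}$, only $O(1)$ slots meeting $I$ are crowded. The others form $O(1)$ runs of consecutive slots. In an uncrowded slot the solution meets at most one rail. Over all slots meeting $I$, it meets $O(1)$ rails.

**Fast rails.** Call type $j$ *fast* if $\varphi(z_j)\ge\varphi+4\delta$. Then $c_j\ge\varphi+\delta$. Moreover, (9) gives a $v$ with $G(v)<G_{z_j}(v)-4r$, and hence a label $l$ with
$$G(0)\le G(v_l)<d_{jl}-r. \tag{11}$$
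We claim that, within one run, the solution meets a given fast rail in at most $J+2$ slots.

Put $\theta=\zeta-c_js-m\delta$. The rail lies in $|\theta|\le B/M^2$ for a constant $B$. Where $B/M^2<|\theta|\le1/M$ there is no rail, so $\theta'\le-\delta$. Each of the inequalities $\theta\le B/M^2$ and $\theta<-B/M^2$ therefore persists during the run once it holds. It suffices to show that the second is reached in time, so we may suppose meanwhile that $|\theta|\le 1/M$.

Suppose the rail is first met in slot $i$. During a ride, $\zeta-\gamma_j$ decreases at rate at least $\delta/2$ off the rail, and a ride lasts at least $1/(2M)$. So the solution is on or below the rail at the end of every later slot.

One of the slots $i+2,\dots,i+J+1$ has the label $l$ of (11). During its probe, $\zeta-\gamma_j$ decreases at rate at least $r$ off the rail. In the middle third it does so on the rail as well. Since $r/(3M^2)>2M^{-3}$, the solution ends this probe strictly below the rail. The following ride takes it to $\theta<-B/M^2$. This proves the claim.

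**Conclusion.** In all but $O(1)$ slots, the solution meets either no rail or a single rail that is not fast. In the second case $\gamma_j'\le\varphi+3\delta$ on the ride. On that ride, $\zeta-\gamma_j$ solves a scalar autonomous equation and is therefore monotone. The integral of $|\zeta'-\gamma_j'|$ over the time spent on the rail is thus at most $2M^{-3}$.

Including its probe, each such slot contributes at most $3\delta/M+O(M^{-2})$ to $\int(\zeta'-\varphi)^+$. Hence, for large $M$,
$$\int_I(\zeta'-\varphi)^+ds\le3\delta+O(1/M)\le4\delta .$$
Together with (10) and the identity $|b|=2b^+-b$, this gives $\int_I|\zeta'-\varphi|\le13\delta$.

Finally, fix $M$, and let $\ell$ be a Lipschitz constant of $G_z\circ\Psi$ in $\zeta$, uniform in $z$. If $\zeta$ satisfies (3), Gronwall's inequality shows that $\zeta'$ is within $\nu e^{\ell}$ of the derivative of the exact solution with the same initial value. Take $\nu=\delta e^{-\ell}$. ∎

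## Appendix B. Proof of Proposition 2

Translate so that $x_\star=0$ and $u_\star=0$, and write $U=[u_-,u_+]$. Enlarge $K$ to contain a small closed ball $\mathcal B$ about $0$. Solutions $\bar x$ under $k$ with $\bar x(0)=x^0\in K$ satisfy $|\bar x(t)|\le Ce^{-\lambda't}|x^0|$ for some $\lambda'>\lambda$.

Choose $T$ so that, for all $x^0\in K$, we have $|\bar x(T)|\le\frac12e^{-\lambda T}|x^0|$ and $e^{-\lambda T}|x^0|$ is less than the radius of $\mathcal B$. It suffices to construct, for any $\varepsilon>0$, a clocked feedback with $\kappa(t,0)=0$ and
$$|x(t_0+t)-\bar x(t)|\le\varepsilon|x^0|\qquad(0\le t\le T,\ \ x(t_0)=x^0\in K). \tag{12}$$
Indeed, for small $\varepsilon$ we then have $|x(t_0+T)|\le e^{-\lambda T}|x^0|$ and $x(t_0+T)\in K$. Iteration gives (4).

Let $Q\subset X$ be a compact rectangle containing all $\bar x([0,T])$ in its interior. The estimates below hold while solutions stay in $Q$, and for small errors they show that solutions do stay there.

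**Step 1: pinning the input at $y=0$.** For large $\Lambda$, let $k_\Lambda(x)$ be the projection of $k(x)$ onto
$$U(y):=U\cap[-\Lambda|y|,\Lambda|y|].$$
Constants in this step do not depend on $\Lambda$. Since $|k_\Lambda|\le|k|\le C|x|$, solutions under $k_\Lambda$ satisfy $|x|+|\dot x|\le C|x^0|$. Also, $k_\Lambda$ differs from $k$ only in a layer $|y|\le C|x^0|/\Lambda$.

The derivative $\dot y$ lies between $\phi(x)$ and $f_2(x,0)$. By C1 and C3 there is $m>0$ such that
$$\operatorname{sgn}(x_1)\,\dot y\ge m|x_1|-C|y|. \tag{13}$$
Divide $[0,T]$ into $O(\Lambda^{1/2})$ intervals of length at most $\Lambda^{-1/2}$. There are two cases.

- If $|x_1|\le\Lambda^{-1/2}|x^0|$ somewhere on an interval, then $|x_1|\le C\Lambda^{-1/2}|x^0|$ throughout it. Hence $|k_\Lambda-k|\le C\Lambda^{-1/2}|x^0|$ there.
- Otherwise $x_1$ has a fixed sign on the interval. By (13), in the layer $\dot y$ has that sign and $|k_\Lambda-k|\le C|x_1|\le C|\dot y|$. The layer is crossed at most once, so the interval contributes at most $C|x^0|/\Lambda$ to $\int|k_\Lambda-k|$.

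Thus $\int_0^T|k_\Lambda-k|\,dt\le C\Lambda^{-1/2}|x^0|$. By Gronwall's inequality we can fix $\Lambda$ so that solutions under $k_\Lambda$ and $k$ differ by at most $\varepsilon|x^0|/2$.

**Step 2: rails in logarithmic scale.** Parametrize $U(y)$ as $|y|\,w(y,v)$, $v\in[0,1]$, where
$$w(y,v)=(1-v)\max\{-\Lambda,u_-/|y|\}+v\min\{\Lambda,u_+/|y|\}.$$
The function $w$ is Lipschitz and is independent of $y$ near $0$. For $y>0$, write $x=(\rho y,y)$ and define
$$G_{(\rho,y)}(v)=\frac{f_2(x,yw(y,v))}{y},\qquad \varphi(\rho,y)=\frac{f_2(x,k_\Lambda(x))}{y},\qquad \pi(\rho,y)=y .$$
Since $f_2(0,0)=0$, the function $G$ extends to $y=0$ as a locally Lipschitz function. By C1 it is strictly increasing in $\rho$ and in $v$.

The function $\varphi$ is the median of $G(0)$, $\phi(x)/y$ and $G(1)$. It therefore extends continuously to $y=0$ and is nondecreasing in $\rho$. So Lemma 1 applies on the compact set
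$$Z=\{(\rho,y):|\rho|\le1/\eta,\ y\ge0,\ (\rho y,y)\in Q\}.$$
Set
$$\kappa(t,y)=y\,w\Big(y,\Psi\big(t/\tau,(\ln y)/\tau,y\big)\Big),\qquad y>0.$$
For $y<0$, repeat the construction with $x=(\rho|y|,y)$, the scale factor $|y|$, and the coordinate $-\ln|y|$, whose time derivative is $\dot y/|y|$. Put $\kappa(t,0)=0$.

The factor $|y|$ cancels the derivative of the logarithm, so $\kappa$ is locally Lipschitz. The two halves have a common period. Since $|\kappa|\le\Lambda|y|$, we have $|\dot x|\le C|x|\le C|x^0|$, with constants independent of $\eta$ and $\tau$.

Consider an interval $[t',t'+\tau]$, with $\tau$ small depending on $\eta$.

- If $|y(t')|\le\eta|x_1(t')|$, then $|\kappa-k_\Lambda|\le2\Lambda|y|\le C(\eta+\tau)|x^0|$ throughout the interval.
- Otherwise $y$ keeps its sign, and $(\rho,y)$ changes by $O(\tau)$, with a constant depending on $\eta$. The rescaled logarithmic coordinate then satisfies (3). Lemma 1 gives $\int|\dot y-f_2(x,k_\Lambda)|/|y|\,dt\le2\eta\tau$.

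In both cases, using C1, $\int_{t'}^{t'+\tau}|\kappa-k_\Lambda|\,dt\le C\eta\tau|x^0|$. Summing over the intervals and applying Gronwall's inequality gives (12) for small $\eta$ and $\tau$. ∎

## Appendix C. Completion of the Proof of Proposition 3

Let $\mathcal A$ be the open set of points having a neighborhood that, for all small $\varepsilon$, is attracted to $x_\star$ under (8). By compactness of $K$, it suffices to prove $\mathcal R\subset\mathcal A$.

Continuous dependence gives the following rule.

**(P)** *A point belongs to $\mathcal A$ if its trajectory under $u\equiv0$ stays in $\{x_1<\sigma\}$ until it reaches $\mathcal A$. The same holds for $u\equiv1$ and $\{x_1>\sigma\}$.*

**Step 1: the arc $\Gamma=\{\xi=0,\ y>y_c,\ g>1\}$ lies in $\mathcal A$.** Take a subarc $a\le y\le b$ with $x_\star$ and the given point in its interior. Near it, $(H,\xi)$ are coordinates, and
$$\dot H=\xi,\qquad\dot\xi=q(H,\xi)-(k_\varepsilon-u_\star)(g+x_1p').$$
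Here $q$ is the value of $\dot\xi$ for $u=u_\star$, so $q(H,0)=(1-g/g_\star)\mu$. Also, $g+x_1p'$ is bounded below by a positive constant.

Choose $c>0$, and then $r\in(0,c]$ small, so that the following hold near the subarc for $|\xi|\le r$:

- $q\le-c$ where $|H-H_e(b)|\le2r$, and $q\ge c$ where $|H-H_e(a)|\le2r$;
- $\dot\xi<0$ for $u=1$, and $\dot\xi>0$ for $u$ near $0$.

The difference $k_\varepsilon-u_\star$ has the sign of $\xi$. Hence $H+(\xi^+)^2/c$ is nonincreasing near the end $b$, and $H-(\xi^-)^2/c$ is nondecreasing near the end $a$. For small $\varepsilon$ the set
$$\Omega=\{|\xi|\le r,\ \ H_e(a)+(\xi^-)^2/c\le H\le H_e(b)-(\xi^+)^2/c\}$$
is therefore forward invariant. It is a neighborhood of the given point and does not depend on $\varepsilon$.

On $\Omega$ we have $|k_\varepsilon-u_\star|\ge\min\{1-u_\star,u_\star/2\}\,|\xi|/r$. Thus
$$V=\tfrac12\xi^2-\int_{H_\star}^Hq(s,0)\,ds$$
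satisfies $\dot V\le(C-c'/r)\xi^2$, with $C,c'>0$ independent of small $r$ and $\varepsilon$. For small $r$, LaSalle's theorem gives convergence to $x_\star$.

In particular, $\mathcal R$ contains a neighborhood of $x_\star$. By continuous dependence, $\mathcal R$ is open.

**Step 2: $\{\xi>0,\ g\ge1\}\subset\mathcal A$.** Apply $u\equiv1$. While $\xi>0$, both $y$ and $H$ increase. Also $x_1>p\ge\sigma$, because $p'<0$ below $y_c$. After the initial instant, $\dot x_1=1-g$ is negative and decreasing. So $\xi=0$ is reached in finite time.

At that point $g>1$ and $\dot\xi=(1-g)\mu\le0$, so $y\ge y_c$. If $y_c>0$, equality is excluded because $H>\min H_e=H_e(y_c)$. The point thus lies on $\Gamma$, and (P) applies.

**Step 3: recoverable points $x^0$ with $\xi\le0$.** Let $\bar y$ be the voltage at which a recovering trajectory first has $\xi=0$. If this never happens, put $\bar y=y_\star$. By (6), until then
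$$H\ge H_e(\bar y),\qquad W\ge W_e(\bar y). \tag{14}$$

If $y_c>0$, then $\bar y\ne y_c$. To see this, note that $H-H_e(y_c)\ge H-H_e(y)=\xi(x_1+p)/2$, so
$$\dot H\le2\big(H-H_e(y_c)\big)^+/p .$$
By Gronwall's inequality, $\{H\le H_e(y_c)\}$ is forward invariant for every input. This closed set does not contain $x_\star$, so none of its points is recoverable.

*Case $y^0\ge y_c$.* We have $W_e(\bar y)\le W(x^0)\le W_e(y^0)$. By (7), there is $y^1\in(y_c,y^0]$ with $W_e(y^1)=W(x^0)$. Under $u\equiv0$, the function $W$ is constant and $y$ decreases, so the trajectory first has $\xi=0$ at voltage $y^1$. If $g(y^1)>1$, Step 1 and (P) give $x^0\in\mathcal A$. This is always so for the Buck-Boost.

*Case $y^0<y_c$ (Buck-Boost only).* No point with $\xi\le0$ and $H>H_e(y_c)$ has voltage $y_c$. By (14), it follows that $\bar y<y_c$.

While $\xi<0$, use $-H$ as the independent variable. Then
$$\frac{dy}{d(-H)}=\frac{x_1u-h}{|\xi|},$$
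which is largest for $u=1$. At equal energy, the trajectory with $u\equiv1$ therefore has at least the voltage of the recovering one. It cannot reach the level $H_e(\bar y)$ with $\xi<0$, because on that level $\bar y\le y<y_c$ implies $\xi\ge0$.

So, while $\xi<0$, this trajectory has $H\ge H_e(\bar y)>H_e(y_c)$ and $y<y_c$. This gives $x_1>p(y_c)=\sigma$. Its voltage is bounded away from zero and $\dot x_1=-y$, so it reaches $\xi=0$ in finite time. There $\dot\xi=(1-g)\mu>0$. Step 2 and (P) complete the proof for the Buck-Boost.

**Step 4: the remaining Boost states.** Now $\mu>0$ and $\sigma=p$ everywhere. Fix $a\in(1,y_\star)$. Under $k_\varepsilon$ we have $\dot\xi>0$ on $\{\xi=0,\ y\le a\}$. So, while $y\le a$, the inequality $\xi\ge0$ persists and $H$ increases. We use the following fact.

**(F)** *Fix $\eta>0$ and a compact set of initial states in $\{\xi\ge0,\ y\le a\}$. For small $\varepsilon$, each of these solutions converges to $x_\star$, unless its voltage falls below $\eta$ before reaching $a$.*

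Indeed, $u\ge u_\star$ in this region, so $x_1-y$ decreases when $x_1$ is large and $\eta\le y\le a$. This bounds $x_1$ independently of $\varepsilon$. By LaSalle's theorem applied to $-H$, the solution cannot keep $\eta\le y\le a$ forever. Unless it falls below $\eta$, it reaches a fixed compact part of $\{y=a,\ \xi\ge0\}$. That set lies in $\mathcal A$ by Steps 1 and 2, which proves (F).

*(i) Let $x^0\in\mathcal R$ with $y^0<1$.* In $\{y<1\}$ the current increases, and
$$\frac{dy}{dx_1}=-h+\frac{u\xi}{1-yu}\ \le\ S(x):=-h+\frac{\xi^+}{1-y}.$$
The function $S$ is locally Lipschitz. For $u=k_\varepsilon$, the slope $dy/dx_1$ converges to $S$ locally uniformly as $\varepsilon\to0$.

The integral curve of $S$ from $x^0$ lies above the recovering trajectory, which reaches $y=1$. It therefore passes through a point $\hat x$ with $y<1$ and $S>0$. At this point $x_1>h$ and $\xi>0$.

For small $\varepsilon$, closed-loop solutions starting near $x^0$ follow this curve until $x_1=\hat x_1$. Their voltages meanwhile stay in a fixed interval $[\eta,1-\eta]$. Afterwards, while $y\le a$, the voltage cannot fall below its arrival value: on any return to that value, $H$ and hence $x_1$ would be larger, so $k_\varepsilon=1$ and $\dot y>0$. By (F), $x^0\in\mathcal A$.

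*(ii) Let $x^0\in\mathcal R$ with $y^0\ge1$, $\xi\le0$ and $y^1\le1$.* Since $\mathcal R$ is open, we may apply (14) to a recoverable point with the same voltage and slightly smaller current. This yields a recoverable point on $\xi=0$ with voltage $\bar y<y^1$.

Follow its closed-loop orbit as in (i) up to the arrival point. Continue it by the half-line of constant voltage and increasing current. The result is a graph
$$y=Y_\varepsilon(H)\in[\eta,1-\eta],\qquad H\ge H_e(\bar y),$$
contained in $\{\xi\ge0\}$. By uniqueness of solutions and the argument in (i), the inequality $y\ge Y_\varepsilon(H)$ persists in $\{\xi\ge0,\ y\le a\}$. For $H\ge H_e(\bar y)$, this inequality holds whenever $y\ge1-\eta$. It also holds whenever $\xi=0$, because $H_e$ is increasing.

Consider a closed-loop solution starting near $x^0$, with $\varepsilon$ small. If initially $\xi\le0$, it reaches $\xi=0$ at a voltage close to $y^1>\bar y$. This follows from continuous dependence and from the positive lower bound on $\dot\xi$ near that point for $u\le u_\star$. Initial values with $\xi>0$ occur only if $x^0=(p(1),1)$, and they satisfy $y\ge1-\eta$ and $H>H_e(\bar y)$.

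In both cases the solution then keeps $y\ge Y_\varepsilon(H)\ge\eta$ until it reaches $a$, and (F) gives $x^0\in\mathcal A$. All cases are covered, so $\mathcal R\subset\mathcal A$. ∎
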